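# A Short Regret Analysis of Heterogeneous Feedback Aggregation in Multitask Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit agents with similar tasks can save exploration by sharing rewards, provided that they account for the bias of the shared data. Wang et al. (2021) model this as the $\epsilon$-multi-player multi-armed bandit problem. Their main theorem bounds the instance-dependent regret of an algorithm called RobustAgg($\epsilon$). We give a short, self-contained proof of that theorem, for the same algorithm and under the same assumptions. The original proof controls a player's own data and the auxiliary data separately, using Freedman's inequality, and then merges the two bounds for all weights. We control the aggregated estimator directly, with one application of Markov's inequality, and use one counting lemma for all arms. The proof works for every exploration coefficient $c\ge\sqrt2$, whereas the original is given for $c=8\sqrt{13}$. It therefore also covers the variant that Wang et al. ran in their experiments.

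## 1 Introduction

Bandit learners are often deployed in groups, with each learner serving a different user. A clinic, for instance, may give each patient an assistive robot that learns which activities the patient enjoys. Patients resemble one another, so one robot's observations are useful to the others. Patients also differ, so those observations are biased.

Wang, Zhang, Singh, Riek and Chaudhuri (2021), who proposed this example, formalize it as the $\epsilon$-multi-player multi-armed bandit ($\epsilon$-MPMAB) problem. Their algorithm, RobustAgg($\epsilon$), estimates each mean by a weighted average of a player's own rewards and everyone else's. Their main result is a gap-dependent regret bound (their Theorem 5). It shows that the group pays the logarithmic cost of exploring a clearly inferior arm only once, instead of once per player.

The difficulty in proving this is that the weights depend on the pull counts, which in turn depend on the rewards being averaged. The original proof deals with this by making the confidence interval valid for all weights simultaneously. We observe that less is needed. Each pair of counts determines a single weight, and for that weight the algorithm's confidence width is a Hoeffding radius for the *entire* estimator, plus a bias allowance. It therefore suffices to consider one pair of counts at a time.

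Our contributions are as follows.

- We prove the gap-dependent bound at full strength, with explicit constants (Theorem 3). The proof has two short lemmas. It uses no variance-adaptive inequality, no separate bounds on the two sample means, and no conditioning on a global clean event.
- The same proof applies with coefficient $\sqrt2$. This gives a guarantee for RobustAgg-Adapted($\epsilon$), which Wang et al. evaluated only empirically.
- Their gap-independent upper bound follows by Cauchy–Schwarz (Corollary 4).

We do not revisit their lower bounds or their results for unknown $\epsilon$. Section 4 compares the two proofs and identifies the ingredients we inherit.

## 2 Problem Specification

We use the model of Wang et al. (2021). Write $[n]=\{1,\dots,n\}$ and $\bar n=\max(1,n)$. There are $M$ players and $K$ arms. Arm $i$ gives player $p$ rewards from a distribution $\mathcal D_i^p$ on $[0,1]$ with mean $\mu_i^p$.

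**Definition 1.** For $\epsilon\in[0,1]$, an instance is an *$\epsilon$-MPMAB instance* if $|\mu_i^p-\mu_i^q|\le\epsilon$ for all arms $i$ and players $p,q$.

**Interaction protocol.** The horizon satisfies $T>\max(M,K)$. In round $t$, each player $p$ selects an arm $i_t^p$ and receives a fresh, independent draw $r_t^p$ from $\mathcal D^p_{i_t^p}$. All choices and rewards become public when the round ends.

**Arm pulls, gaps, and performance measure.** Let $n_i^p(t)$ count the pulls of arm $i$ by player $p$ in rounds $1,\dots,t$. Set
$$\mu_*^p=\max_i\mu_i^p,\qquad \Delta_i^p=\mu_*^p-\mu_i^p,\qquad \Delta_i^{\min}=\min_p\Delta_i^p .$$
The expected collective regret is
$$\mathbb E[\mathcal R(T)]=\sum_{i\in[K]}\sum_{p\in[M]}\Delta_i^p\,\mathbb E[n_i^p(T)].$$

## 3 $\epsilon$-MPMAB with Known $\epsilon$

Section 3.1 recalls the algorithm and Section 3.2 states its guarantees. Complete proofs are in Appendices A and B.

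### 3.1 Algorithm: RobustAgg($\epsilon$)

We write the algorithm with a general coefficient $c$. In round $t$, player $p$ does the following for each arm $i$.

1. Let $n=n_i^p(t-1)$ and $m=\sum_{q\ne p}n_i^q(t-1)$. Let $\zeta$ be the average of its own $n$ rewards from arm $i$, and $\eta$ the average of the other players' $m$ rewards from arm $i$. An empty average is $0$.
2. Let $\lambda^*$ minimize, over $\lambda\in[0,1]$,
$$F(\lambda)=c\sqrt{v(\lambda)\ln T}+(1-\lambda)\epsilon,\qquad\text{where}\quad v(\lambda)=\frac{\lambda^2}{\bar n}+\frac{(1-\lambda)^2}{\bar m}.$$
3. Form the estimate, the width and the index
$$\kappa_i^p(t)=\lambda^*\zeta+(1-\lambda^*)\eta,\qquad w_i^p(t)=F(\lambda^*),\qquad \mathrm{UCB}_i^p(t)=\kappa_i^p(t)+w_i^p(t).$$

The player then pulls an arm with the largest index. Since $F$ is strictly convex, $\lambda^*$ is determined by $(n,m)$.

Taking $c=8\sqrt{13}$ gives RobustAgg($\epsilon$), and taking $c=\sqrt2$ gives RobustAgg-Adapted($\epsilon$).

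### 3.2 Regret analysis

The set of *subpar arms* is
$$\mathcal I_\epsilon=\{i:\Delta_i^p>5\epsilon\text{ for some }p\},$$
and $\mathcal I_\epsilon^C$ is its complement in $[K]$. As Wang et al. observed, all players have comparable gaps on a subpar arm.

**Fact 2.** If $i\in\mathcal I_\epsilon$, then $\Delta_i^{\min}>3\epsilon$, and $\Delta_i^p\le2\Delta_i^{\min}$ for every $p$.

**Theorem 3.** Let $c\ge\sqrt2$ and $B=4c^2\ln T$. On every $\epsilon$-MPMAB instance, the algorithm of Section 3.1 satisfies
$$\mathbb E[\mathcal R(T)]\le\sum_{i\in\mathcal I_\epsilon}\left(\frac{18B}{\Delta_i^{\min}}+442\,M\Delta_i^{\min}\right)+\sum_{i\in\mathcal I_\epsilon^C}\ \sum_{p:\Delta_i^p>0}\frac{B+221}{\Delta_i^p}.$$

Since $T\ge2$, for fixed $c$ this reads
$$\mathbb E[\mathcal R(T)]\le O\left(\sum_{i\in\mathcal I_\epsilon}\left(\frac{\ln T}{\Delta_i^{\min}}+M\Delta_i^{\min}\right)+\sum_{i\in\mathcal I_\epsilon^C}\ \sum_{p:\Delta_i^p>0}\frac{\ln T}{\Delta_i^p}\right).$$
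At $c=8\sqrt{13}$, this is exactly Theorem 5 of Wang et al. (2021).

**Gap-independent upper bound.** The same estimates on arm pulls recover their Theorem 8.

**Corollary 4.** In the setting of Theorem 3,
$$\mathbb E[\mathcal R(T)]\le6\sqrt{B|\mathcal I_\epsilon|MT}+M\sqrt{(B+221)(|\mathcal I_\epsilon^C|-1)T}+221\,M|\mathcal I_\epsilon|.$$

## 4 Related Work and Comparisons

### 4.1 Analyses of multitask bandits

The closest proof is the original one (Wang et al., 2021, Appendices C and D). Wang, Zhang and Chaudhuri (2022, Appendix D.2) adapt it to changing sets of active players. We are not aware of a simpler earlier proof. The table compares the steps.

| Step | Wang et al. (2021) | This paper |
|---|---|---|
| Deviations of $\zeta$ and $\eta$ | A variance-adaptive Freedman inequality (Bartlett et al., 2008), applied under two filtrations, each time with a variance bound and a case analysis (D.2) | Not needed |
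| Deviation of $\kappa$ | The two bounds are merged for every $\lambda$ (D.3) | One Markov inequality, summed over counts (Lemma 5) |
| Failure of an interval | Regret is conditioned on a clean event covering all rounds, arms and players (D.3, D.4) | Each pull involves only two intervals |
| Arm pulls | Separate lemmas for subpar and other arms (D.4) | One lemma (Lemma 6) |

Merely substituting Azuma's inequality for Freedman's in the original proof would leave both the separate deviation bounds and the merging step. That step uses $\lambda/\sqrt{\bar n}+(1-\lambda)/\sqrt{\bar m}\le\sqrt{2v(\lambda)}$, which loses up to a factor of $\sqrt2$. Lemma 5 avoids the step and the loss.

From Wang et al. we keep Fact 2, the two trial weights used in Lemma 6, and the allowance for simultaneous pulls. The optimism argument is that of Auer, Cesa-Bianchi and Fischer (2002), who also sum failure probabilities over rounds and over possible values of the counts.

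Zhang and Wang (2021), for multitask reinforcement learning, and Cheung and Lyu (2024), for biased offline data, take the minimum of an individual and a pooled confidence bound. Their results concern different algorithms.

### 4.2 Learning using weighted data aggregation

Ben-David et al. (2010) apply Hoeffding's inequality to a whole weighted average of source and target data, with fixed sample sizes. Lemma 5 is a version of their bound for adaptively collected, possibly empty samples.

The exponential supermartingale behind the lemma goes back to Hoeffding (1963) and Azuma (1967). It is a standard tool in bandit analysis; see Garivier and Moulines (2011) for discounted averages and Combes and Proutiere (2014) for averages at stopping times. Wang et al. (2022) prove a stopping-time inequality for equally weighted pooled rewards in the $\epsilon$-MPMAB problem. We claim no novelty for the tool itself. Our contribution is its direct application to the count-dependent estimator of RobustAgg, and the shorter analysis that results.

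## 5 Conclusion and Future Work

The regret bound of RobustAgg($\epsilon$) follows from two properties of its confidence intervals. Each fails with probability $O(1/T)$, and each is no wider than either the individual or the pooled interval. Proving the first property directly shortens the analysis and justifies the coefficient used in the original experiments. We have not optimized the numerical constants. It would be interesting to determine the exact leading constant of the regret when the gaps are comparable to $\epsilon$.

## Appendix A: Basic Properties of $\mathcal I_\epsilon$

*Proof of Fact 2.* Taking maxima over arms in Definition 1 gives $|\mu_*^p-\mu_*^q|\le\epsilon$, so $|\Delta_i^p-\Delta_i^q|\le2\epsilon$. If some gap of arm $i$ exceeds $5\epsilon$, it follows that $\Delta_i^{\min}>3\epsilon$. Then $\Delta_i^p\le\Delta_i^{\min}+2\epsilon\le2\Delta_i^{\min}$ for every $p$. ∎

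## Appendix B: Proof of the Upper Bounds

### B.1 Proof overview

Lemma 5 bounds the probability that one confidence interval fails. Lemma 6 turns this into a bound on arm pulls, and the regret bounds follow by summation.

Throughout, $L=\ln T$ and $c\ge\sqrt2$. We use Hoeffding's lemma: if $r\in[0,1]$ has mean $\mu$, then
$$\mathbb E\exp\big(u(r-\mu)-u^2/8\big)\le1\qquad\text{for all }u\in\mathbb R.\tag{1}$$
Indeed, $\psi(u)=\ln\mathbb E e^{u(r-\mu)}$ satisfies $\psi(0)=\psi'(0)=0$. Also $\psi''\le1/4$, because $\psi''(u)$ is the variance of an exponentially tilted distribution on $[0,1]$.

### B.2 The confidence interval

**Lemma 5.** For each round $t\le T$, player $p$ and arm $i$,
$$\Pr\big(|\kappa_i^p(t)-\mu_i^p|>w_i^p(t)\big)\le110/T.$$

*Proof.* Fix integers $n,m\ge0$. Let $\lambda$ be the weight that the algorithm would choose for these counts, and let $v=v(\lambda)>0$. Define the constants
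$$a_p=\frac{\lambda}{\bar n},\qquad a_q=\frac{1-\lambda}{\bar m}\quad(q\ne p),\qquad\theta=4c\sqrt{L/v}.$$
On the whole probability space, whatever the actual counts are, define
$$W_\pm=\prod_{s<t}\ \prod_{q\in[M]}\exp\Big(\mathbf 1\{i_s^q=i\}\Big[\pm\theta a_q(r_s^q-\mu_i^q)-\frac{(\theta a_q)^2}{8}\Big]\Big).$$
Reveal the rewards one at a time, ordered by round and then by player. Each arm is selected before its reward is drawn, so by (1) each factor has conditional mean at most $1$. Hence $\mathbb E[W_++W_-]\le2$.

Now take an outcome in which the counts at the start of round $t$ equal $(n,m)$ and $|\kappa_i^p(t)-\mu_i^p|>w_i^p(t)$. We show that $W_++W_-$ is large on this outcome.

List one triple $(a,r,\mu)=(a_q,r_s^q,\mu_i^q)$ for each pair $(s,q)$ with $s<t$ and $i_s^q=i$. To represent empty averages, add the dummy triple $(\lambda,0,\mu_i^p)$ if $n=0$, and the dummy triple $(1-\lambda,0,\mu_i^p)$ if $m=0$. Summing over this list,
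$$\sum ar=\kappa_i^p(t),\qquad\sum a^2=v,\qquad\Big|\sum a\mu-\mu_i^p\Big|\le(1-\lambda)\epsilon.$$
The inequality follows from Definition 1, because the weights total $1$ and the other players' entries have total weight at most $1-\lambda$.

Since $w_i^p(t)=c\sqrt{vL}+(1-\lambda)\epsilon$, we obtain $|\sum a(r-\mu)|>c\sqrt{vL}$. So for one choice of sign,
$$\sum\Big[\pm\theta a(r-\mu)-\frac{(\theta a)^2}{8}\Big]>\theta c\sqrt{vL}-\frac{\theta^2v}{8}=2c^2L\ge4L.$$
The genuine triples contribute exactly $\ln W_\pm$ to the left side. There are at most two dummies, and each contributes at most $\max_y(y-y^2/8)=2$. Therefore $W_++W_->e^{-4}T^4$.

By Markov's inequality, such outcomes have total probability at most $2e^4T^{-4}$. The actual counts satisfy $0\le n<T$ and $0\le m<MT<T^2$. Summing over these at most $T^3$ pairs gives $2e^4/T<110/T$. ∎

### B.3 Proof of Theorem 3

We count the pulls of an arm by a group $G$, which is either one player or all players. The number $b$ below is the bias allowance for pooling that group's data.

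**Lemma 6.** Fix an arm $i$. Let $(G,b)$ be either $(\{q\},0)$ for some player $q$, or $([M],\epsilon)$. If $d=\min_{p\in G}\Delta_i^p$ exceeds $2b$, then
$$\sum_{p\in G}\mathbb E[n_i^p(T)]\le\frac{B}{(d-2b)^2}+221\,|G|.$$

*Proof.* Let $\tau=B/(d-2b)^2$ and $N_t=\sum_{p\in G}n_i^p(t-1)$. The rounds with $N_t\le\tau$ form an initial segment. The group pulls arm $i$ at most $\tau$ times before the last of these rounds, and at most $|G|$ times during it.

Suppose instead that $N_t>\tau$, and let $p\in G$. Evaluate $F$ at the weight that averages the group's data: $\lambda=1$ in the first case and $\lambda=\bar n/(\bar n+\bar m)$ in the second. In both cases $v(\lambda)\le1/N_t$ and $(1-\lambda)\epsilon\le b$. Since $\lambda^*$ minimizes $F$,
$$w_i^p(t)\le c\sqrt{L/N_t}+b<c\sqrt{L/\tau}+b=d/2.$$
Fix an optimal arm $j$ for player $p$. If that player's intervals for arms $i$ and $j$ both contain their means in round $t$, then
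$$\mathrm{UCB}_i^p(t)\le\mu_i^p+2w_i^p(t)<\mu_*^p\le\mathrm{UCB}_j^p(t),$$
so $p$ does not pull $i$. By Lemma 5, $\Pr(i_t^p=i,\ N_t>\tau)\le220/T$. Summing over $t\le T$ and $p\in G$ adds at most $220|G|$ expected pulls. ∎

*Proof of Theorem 3.* Whenever $\Delta_i^p>0$, Lemma 6 with $(G,b)=(\{p\},0)$ gives
$$\mathbb E[n_i^p(T)]\le\frac{B}{(\Delta_i^p)^2}+221\le\frac{B+221}{(\Delta_i^p)^2}.\tag{2}$$
For $i\in\mathcal I_\epsilon$, Fact 2 gives $\Delta_i^{\min}-2\epsilon>\Delta_i^{\min}/3>0$. Lemma 6 with $(G,b)=([M],\epsilon)$ then gives
$$\sum_{p\in[M]}\mathbb E[n_i^p(T)]\le\frac{9B}{(\Delta_i^{\min})^2}+221M.\tag{3}$$
For $i\in\mathcal I_\epsilon^C$, multiply (2) by $\Delta_i^p$. For $i\in\mathcal I_\epsilon$, multiply (3) by $2\Delta_i^{\min}$, which bounds every player's gap by Fact 2. Adding these contributions proves the theorem. ∎

### B.4 Proof of Corollary 4

For $i\in\mathcal I_\epsilon$, let $y_i=\max\big(0,\sum_p\mathbb E[n_i^p(T)]-221M\big)$. By (3), $\Delta_i^{\min}y_i\le3\sqrt{By_i}$. Every gap of arm $i$ is at most $\min(1,2\Delta_i^{\min})$, so this arm contributes at most $221M+6\sqrt{By_i}$ to the regret. Since $\sum_iy_i\le MT$, Cauchy–Schwarz bounds the total over subpar arms by
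$$221M|\mathcal I_\epsilon|+6\sqrt{B|\mathcal I_\epsilon|MT}.$$

Next fix a player $p$. By Fact 2, its optimal arms lie in $\mathcal I_\epsilon^C$, so at most $|\mathcal I_\epsilon^C|-1$ arms of that set have $\Delta_i^p>0$. By (2), each of them contributes
$$\Delta_i^p\,\mathbb E[n_i^p(T)]\le\sqrt{(B+221)\,\mathbb E[n_i^p(T)]}.$$
Since $\sum_i\mathbb E[n_i^p(T)]=T$, Cauchy–Schwarz bounds their total by $\sqrt{(B+221)(|\mathcal I_\epsilon^C|-1)T}$. Summing over the $M$ players completes the proof. ∎
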